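\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Quadratic families and the basis property]{Characterization of quadratic Cauchy-Stieltjes kernel and exponential families by the basis property of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the Cauchy-Stieltjes kernel family generated by a centered probability measure whose support is compact and infinite. We prove that either its variance function is quadratic, or the angle between the $n$-th associated polynomial and the span of the preceding ones decays exponentially. Hence these polynomials form a Schauder basis of $L^2$ only when they are orthogonal. For real natural exponential families with infinite support we prove the same basis characterization, with exponential decay along a subsequence. An example shows that there the subsequence is needed.
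\end{abstract}

\maketitle

\section{Introduction}

A real natural exponential family (NEF) is determined by its variance function. Morris \cite{Morris} found the six types of NEF that are quadratic, meaning that this function is a polynomial of degree at most two. Several descriptions of his class use the polynomials obtained by differentiating the density with respect to the mean. Shanbhag \cite{Sh1,Sh2} studied the diagonality of their Gram matrix, the Bhattacharyya matrix, and Feinsilver \cite{Fein} showed that they are orthogonal exactly for the quadratic families. Hassairi and Zarai \cite{HZ} reached the cubic families by requiring only part of the inner products to vanish.

Cauchy-Stieltjes kernel (CSK) families, built on the kernel $1/(1-\theta x)$, have a parallel theory, due to Bryc \cite{Bryc} and to Bryc and Hassairi \cite{BH}. The quadratic ones are generated by the free Meixner laws (see \cite{Ansh}). Fakhfakh \cite{Fakh} proved the analog of Feinsilver's theorem: for a centered, compactly supported generating measure $\nu$, the associated polynomials $P_n$ are $\nu$-orthogonal if and only if the family is quadratic. Bryc, Fakhfakh and M\l otkowski \cite{BFM} showed that it is enough for $P_2$ to be orthogonal to all $P_n$ with $n\ge3$. They also characterized polynomial variance functions of any degree by a generalized orthogonality.

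All these results assume that certain inner products are exactly zero. To expand functions in the polynomials, however, one only needs a basis. We therefore ask which families have associated polynomials that form a Schauder basis of $L^2$. We have not found this question in the literature. One might expect at least the small perturbations of a quadratic variance function to qualify, but the answer is that no new family appears. Let $s_n$ be the sine of the angle between the $n$-th polynomial and the polynomials of lower degree. For a CSK family whose generating measure is centered, with compact infinite support, we prove that
\[
\text{either } s_n=1 \text{ for all } n,\qquad\text{or } s_n\le Cq^n \text{ for some } C \text{ and some } q<1 .
\]
The first case is the quadratic one. Thus Fakhfakh's conclusion already follows from a subexponential lower bound for the angles along a single subsequence.

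Section 2 introduces the angles and collects the analytic facts about the two kinds of families. In Section 3 we prove the dichotomy (Theorem \ref{T:CSK}). When $\liminf s_n^{1/n}>3/4$, we also bound the non-quadratic coefficients of the variance function in terms of this rate (Theorem \ref{T:rate}). We then show that a real NEF with infinite support is quadratic if and only if $s_n^{1/n}\to1$, and if and only if its polynomials form a basis (Theorem \ref{T:NEF}). Finally we construct a non-quadratic NEF whose angles are bounded below by a multiple of $n^{-7/2}$ along a geometric progression (Theorem \ref{T:example}). So the dichotomy itself has no analog for NEFs.

\section{The associated polynomials and their angles}

We write $\N=\{0,1,\dots\}$ and $D_r=\{m\in\C:|m|<r\}$, with $D_\infty=\C$. A probability measure on $\R$ is called \emph{standard} if it has all moments, infinite support, mean $0$ and variance $1$. We denote the norm of its $L^2$ space by $\|\cdot\|$ and its monic orthogonal polynomials by $T_n$. Thus $T_n$ has the least norm among monic polynomials of degree $n$.

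Let $(p_n)_{n\in\N}$ be monic polynomials with $\deg p_n=n$. The distance from $p_n$ to the span of $p_0,\dots,p_{n-1}$ is $\|T_n\|$, so the sine of the angle between them is
\begin{equation}\label{sn}
s_n=\|T_n\|/\|p_n\|\in(0,1].
\end{equation}
The sequence is orthogonal if and only if $s_n=1$ for all $n$. For the polynomials considered below, a dilation of the measure does not change the angles, so fixing the variance is only a normalization.

\begin{lemma}\label{L:basis}
If $(p_n)$, arranged in some order, is a Schauder basis of $L^2$, then $\inf_n s_n>0$.
\end{lemma}

\begin{proof}
The coefficient functionals $p_n^*$ of a basis satisfy $\|p_n^*\|\,\|p_n\|\le C$ for a constant $C$. Since $T_n-p_n$ is a combination of $p_0,\dots,p_{n-1}$, we have $1=p_n^*(T_n)\le Cs_n$.
\end{proof}

\subsection{The polynomials of a NEF}\label{S:NEF}

Let $\mu$ be a standard measure whose Laplace transform $L_\mu$ is finite near $0$. Every member of a real NEF with infinite support has this form after an affine change of variable. Put $\kappa=\log L_\mu$ and let $\phi$ be the inverse of $\kappa'$. The family $F(\mu)$ generated by $\mu$ has variance function $V=1/\phi'$. For small $m$, its member with mean $m$ has $\mu$-density
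\begin{equation}\label{h}
h(x,m)=\exp\{\phi(m)x-\kappa(\phi(m))\}=\sum_{n\ge0}H_n(x)\frac{m^n}{n!},
\end{equation}
where $H_n$ is a monic polynomial of degree $n$.

We say that $\mu$ is of \emph{lattice type} if it is concentrated on a one-sided progression $x_0+d\N$, with $d\in\R\setminus\{0\}$. In that case we choose $x_0$ to be an atom, and $d$ so that the integers $k(x)=(x-x_0)/d$, for $x$ in the support, have greatest common divisor $1$. Define
\[
\begin{array}{lll}
E_\zeta(x)=\zeta^{k(x)},&\chi(m)=e^{d\phi(m)}&\text{if $\mu$ is of lattice type},\\[2pt]
E_\zeta(x)=e^{\zeta x},&\chi(m)=\phi(m)&\text{otherwise}.
\end{array}
\]
Let $\Omega$ be the interior of $\{\zeta\in\C:E_\zeta\in L^2(\mu)\}$. For the lattice type it is a disc or $\C$. Otherwise it is a vertical strip, a half-plane or $\C$. It contains $\chi(0)$, and $\zeta\mapsto E_\zeta$ is an analytic map from $\Omega$ to $L^2(\mu)$. In particular, \eqref{h} converges in $L^2(\mu)$ for small $m$.

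\begin{lemma}\label{L:chi}
Let $1/R=\limsup(\|H_n\|/n!)^{1/n}$. Then $\chi$ extends to an injective analytic map from $D_R$ into $\Omega$.
\end{lemma}

\begin{proof}
For $r<R$ we have $\int\sum_n|H_n|r^n/n!\,d\mu<\infty$. So there is a set $X$ of full measure such that, for $x\in X$, the series \eqref{h} defines an analytic function $h(x,\cdot)$ on $D_R$. For each $m\in D_R$, the function $h(\cdot,m)$ agrees almost everywhere with the sum $h_m$ of the series in $L^2(\mu)$. By analytic continuation,
\begin{equation}\label{hmom}
\int h_m\,d\mu=1,\qquad \int xh_m\,d\mu=m\qquad(m\in D_R).
\end{equation}
We claim that $\chi$ is analytic on $D_R$ and that $h_m=g(m)E_{\chi(m)}$ for a scalar function $g$.

Suppose that $\mu$ is not of lattice type. Near $m=0$,
\[
\partial_mh(x,m)/h(x,m)=(x-m)\phi'(m).
\]
This continues $\phi'$ meromorphically to $D_R$, and the identity then holds there for every $x\in X$. Suppose that $\phi'$ has a pole $p$. Taking $x\ne p$ shows that the pole is simple; let $b\neq0$ be its residue. For every $x\in X$, the number $b(x-p)$ is the order of vanishing of $h(x,\cdot)$ at $p$, so it lies in $\N$. Two different values of $x$ show that $b$ and $p$ are real. Thus $X\subset p+b^{-1}\N$, which was excluded. So $\phi$ is analytic on $D_R$, and the claim holds with $g(m)=\exp(-\int_0^mt\phi'(t)\,dt)$.

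Suppose that $\mu$ is of lattice type, and put $g(m)=h(x_0,m)$. Near $0$ we have $h(x,m)=g(m)\chi(m)^{k(x)}$ for every atom $x$. By B\'ezout's identity, $\chi$ is a finite product of integer powers of the functions $h(x,\cdot)/g$. Hence it is meromorphic on $D_R$. It has no pole, because $g\chi^k$ is analytic for arbitrarily large $k$. The claim follows in this case too.

By \eqref{hmom}, $g(m)\ne0$, so $E_{\chi(m)}\in L^2(\mu)$. Since $\chi$ is an open map, $\chi(D_R)\subset\Omega$. If $\chi(m)=\chi(m')$, then $h_m$ and $h_{m'}$ are proportional, and \eqref{hmom} gives $m=m'$.
\end{proof}

\subsection{The polynomials of a CSK family}

We recall the following from \cite{Bryc,Fakh,BFM}. Let $\nu$ be a compactly supported standard measure, and put
\[
G(z)=\int\frac{\nu(dx)}{z-x},\qquad K(z)=z-\frac1{G(z)} .
\]
The function $K$ is analytic on $\C\setminus\R$ and near infinity, where $K(z)=1/z+O(z^{-2})$. Its inverse near $m=0$ is
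\begin{equation}\label{Z}
Z(m)=m+\frac{\V(m)}m,\qquad \V(m)=1+\sum_{k\ge1}a_km^k,
\end{equation}
where $\V$ is the variance function of the CSK family $\mathcal K(\nu)$. For small $m$, the member of $\mathcal K(\nu)$ with mean $m$ has $\nu$-density
\begin{equation}\label{f}
f(x,m)=\frac{Z(m)-m}{Z(m)-x}=\sum_{n\ge0}P_n(x)m^n .
\end{equation}
Here $P_n$ is a real monic polynomial of degree $n$, and the series converges uniformly on the support of $\nu$. We have $P_2(x)=x^2-a_1x-1$, so $\int P_2(x)f(x,m)\,\nu(dx)=\V(m)+m^2-a_1m-1$. The coefficient of $m^2$ gives
\begin{equation}\label{a2}
1+a_2=\|P_2\|^2>0 .
\end{equation}

The next two lemmas will be used for Theorem \ref{T:CSK}.

\begin{lemma}\label{L:out}
There is $\ell>0$ such that $\nu$ is concentrated on $[-\ell,\ell]$ and
\[
1/4\le|P_n(z)K(z)^n|\le 7/4\qquad(n\ge1,\ |z|\ge\ell).
\]
\end{lemma}

\begin{proof}
Choose $r>0$ such that $Z$ is meromorphic and injective near $\overline{D_r}$. Let $|z|$ be large. Then $|f(z,m)|\le1$ for $|m|=r$. The only pole of $f(z,\cdot)$ in $D_r$ is $K(z)$, its residue is $(z-K(z))K'(z)$, and $|K(z)|\le r/2$. Integrating $f(z,m)m^{-n-1}$ over $|m|=r$, we get
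\[
\left|P_n(z)K(z)^n+(z-K(z))\frac{K'(z)}{K(z)}\right|\le 2^{-n}.
\]
The second term inside the modulus tends to $-1$ as $z\to\infty$.
\end{proof}

\begin{lemma}\label{L:cheb}
Let $\alpha\le\beta$. Suppose that $K$ extends analytically to $\C\setminus[\alpha,\beta]$ and is real and decreasing on each of $(-\infty,\alpha)$ and $(\beta,\infty)$. Then the part of $\nu$ outside $[\alpha,\beta]$ consists of at most two atoms, located at fixed points of $K$. Moreover $\alpha<\beta$, and $\|T_n\|\le C\gamma^n$ with $\gamma=(\beta-\alpha)/4$.
\end{lemma}

\begin{proof}
On each half-line, $x-K(x)$ is strictly increasing. So $G=1/(z-K)$ is real and analytic there, apart from at most one pole. Stieltjes inversion gives the first assertion, and $\alpha<\beta$ because the support is infinite. The monic Chebyshev polynomial of degree $n-2$ for $[\alpha,\beta]$ is bounded there by $2\gamma^{n-2}$. Multiply it by a monic quadratic that vanishes at the exterior atoms, and use the minimality of $\|T_n\|$.
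\end{proof}

For Theorem \ref{T:rate} we also need the counterpart of Lemma \ref{L:chi}.

\begin{lemma}\label{L:Z}
Let $1/R=\limsup\|P_n\|^{1/n}$. Then $Z$ extends to an injective analytic function on $D_R\setminus\{0\}$. For non-real $m\in D_R$ we have $\im Z(m)\,\im m<0$ and $K(Z(m))=m$. For real $m\in D_R\setminus\{0\}$ we have $Z'(m)<0$.
\end{lemma}

\begin{proof}
The series \eqref{f} defines an analytic map $m\mapsto f_m$ from $D_R$ to $L^2(\nu)$. The formula $\V(m)=\int(x-m)^2f_m\,d\nu$ continues $\V$, and hence $Z$. The identities
\begin{equation}\label{fid}
\int f_m\,d\nu=1,\qquad (Z(m)-x)f_m=Z(m)-m
\end{equation}
persist on $D_R\setminus\{0\}$. Integrate the second against $f_{m'}$, exchange $m$ and $m'$, and subtract. This gives
\begin{equation}\label{kernel}
\bigl(Z(m)-Z(m')\bigr)\Bigl(\int f_mf_{m'}\,d\nu-1\Bigr)=m'-m .
\end{equation}
(For small real arguments, an equivalent formula appears in the proof of \cite[Theorem 3.2]{Fakh}.) Hence $Z$ is injective. Since $\|f_m\|\ge1$, taking $m'=\bar m$ gives the sign of $\im Z(m)$, and letting $m'\to m\in\R$ gives the sign of $Z'(m)$. Finally, for non-real $m$, \eqref{fid} yields $(Z(m)-m)G(Z(m))=1$, that is, $K(Z(m))=m$.
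\end{proof}

\section{Characterizations of the quadratic families}

\subsection{Characterization of the quadratic CSK families by the basis property}

By \cite[Theorem 3.2]{Fakh}, or \cite[Theorem 1.6]{BFM} with $d=1$, the polynomials $P_n$ are $\nu$-orthogonal if and only if $\V$ is a polynomial of degree at most two. This is the equivalence of (i) and (ii) in our main result.

\begin{theorem}\label{T:CSK}
Let $\nu$ be a probability measure with compact infinite support, mean $0$ and variance $1$. Let $s_n$ be given by \eqref{sn} for the polynomials $P_n$ of \eqref{f}. The following statements are equivalent:
\begin{itemize}
\item[(i)] The variance function of $\mathcal K(\nu)$ is quadratic.
\item[(ii)] $s_n=1$ for every $n$.
\item[(iii)] In some order, the polynomials $P_n$ form a Schauder basis of $L^2(\nu)$.
\item[(iv)] $\limsup_{n\to\infty}s_n^{1/n}=1$.
\end{itemize}
\end{theorem}

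The proof uses two classical ideas. One is Fej\'er's device of moving zeros towards the support. The other is that polynomials of asymptotically minimal norm have their zeros distributed according to the equilibrium measure; see \cite{BSS,ST}. Here no regularity of $\nu$ is assumed, and the required regularity has to be deduced from (iv).

We recall three facts about the arcsine law $\omega_0$ on an interval $[\alpha,\beta]$ with midpoint $a$ and length $4\gamma$ (see \cite{Ransford}). First,
\begin{equation}\label{arc1}
\int\log|x-t|\,\omega_0(dx)=\log\gamma\qquad(\alpha\le t\le\beta).
\end{equation}
Second, $\omega_0$ is the only probability measure $\omega$ on $[\alpha,\beta]$ with $\iint\log|x-t|\,\omega(dx)\omega(dt)\ge\log\gamma$. Third, outside the interval,
\begin{equation}\label{arc2}
\exp\int\log(z-t)\,\omega_0(dt)=\tfrac12\Bigl(z-a+\sqrt{(z-a)^2-4\gamma^2}\Bigr).
\end{equation}

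\begin{proof}[Proof of Theorem \ref{T:CSK}]
(ii)$\Rightarrow$(iii) holds because polynomials are dense in $L^2(\nu)$, and (iii)$\Rightarrow$(iv) follows from Lemma \ref{L:basis}.

(iv)$\Rightarrow$(i). Let $\omega_n$ be the normalized counting measure of the zeros of $P_n$. By Lemma \ref{L:out}, it is concentrated on $D_\ell$. Choose an infinite set $\Lambda\subset\N$ along which $s_n^{1/n}\to1$ and $\omega_n$ converges weakly to a probability measure $\omega$. Put $u(z)=\int\log|z-t|\,\omega(dt)$. We establish three facts.

\smallskip
(a) $\omega$ is concentrated on $\R$. Let $[\alpha,\beta]$ be the convex hull of its support.

(b) $\gamma=(\beta-\alpha)/4$ is positive and $\|T_n\|\le C\gamma^n$. Every $\nu$-null subset of $[\alpha,\beta]$ is Lebesgue null.

(c) $\omega=\omega_0$.

\smallskip
\textit{Proof of} (a). For $x\in[-\ell,\ell]$ and $|\zeta|\le\ell$,
\[
|x-\zeta|^2\ge(x-\re\zeta)^2\Bigl(1+\frac{(\im\zeta)^2}{4\ell^2}\Bigr).
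\]
Replacing each zero of $P_n$ by its real part gives a monic polynomial, whose norm is at least $\|T_n\|$. Therefore
\[
\int\log\Bigl(1+\frac{(\im\zeta)^2}{4\ell^2}\Bigr)\omega_n(d\zeta)\le-\frac2n\log s_n .
\]
The right side tends to $0$ along $\Lambda$, which proves (a).

\textit{Proof of} (b). Lemma \ref{L:out} gives $u(z)=-\log|K(z)|$ for $|z|>\ell$. It follows that
\begin{equation}\label{Kexp}
K(z)=\exp\Bigl(-\int\log(z-t)\,\omega(dt)\Bigr)\qquad(z\in\C\setminus\R).
\end{equation}
Indeed, the right side extends to a single-valued analytic function on $\C\setminus[\alpha,\beta]$, because $\omega$ has mass one. Near infinity the two sides have the same modulus and both are asymptotic to $1/z$, so they coincide.

The extension equals $e^{-u}$ on $(\beta,\infty)$ and $-e^{-u}$ on $(-\infty,\alpha)$, and both functions are decreasing. So Lemma \ref{L:cheb} gives $\gamma>0$ and the bound for $\|T_n\|$.

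For Lebesgue almost every $x\in(\alpha,\beta)$, $u(x)$ is finite. At such a point, \eqref{Kexp} gives
\[
K(x+i0)=\exp\bigl\{-u(x)-i\pi\,\omega((x,\beta])\bigr\},\qquad 0<\omega((x,\beta])<1 .
\]
Thus $K(x+i0)$ is finite and has negative imaginary part. The same is then true of $G(x+i0)=1/(x-K(x+i0))$. So the density $-\pi^{-1}\im G(x+i0)$ of the absolutely continuous part of $\nu$ is positive almost everywhere on $[\alpha,\beta]$. This proves (b).

\textit{Proof of} (c). Let $\gamma'>\gamma$. Since $\|P_n\|=\|T_n\|/s_n$, the series $\sum_{n\in\Lambda}\|P_n\|^2(\gamma')^{-2n}$ converges. Hence $P_n(x)(\gamma')^{-n}\to0$ along $\Lambda$ for $\nu$-almost every $x$. By (b), for Lebesgue almost every $x\in[\alpha,\beta]$,
\[
\limsup_{n\in\Lambda}\frac1n\log|P_n(x)|\le\log\gamma .
\]
On the other hand, $\frac1n\log|P_n|\to u$ in $L^1([\alpha,\beta],dx)$ along $\Lambda$. To see this, replace $\log|x-t|$ by the continuous kernel $\log\max(|x-t|,\varepsilon)$. For this kernel the potentials converge boundedly, and the replacement costs at most $2\varepsilon$ in $L^1(dx)$, uniformly in $t\in\C$. We conclude that $u\le\log\gamma$ almost everywhere on $[\alpha,\beta]$.

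By \eqref{arc1} and Fubini's theorem, $\int u\,d\omega_0=\log\gamma$. Hence $u=\log\gamma$ almost everywhere on $[\alpha,\beta]$. Since $u$ is upper semicontinuous, $u\ge\log\gamma$ at every point of this interval. Thus $\int u\,d\omega\ge\log\gamma$, which forces $\omega=\omega_0$.

\smallskip
Now \eqref{arc2} and \eqref{Kexp} give $z=a+1/K(z)+\gamma^2K(z)$. By \eqref{Z}, this means that $\V(m)=1+am+(\gamma^2-1)m^2$.
\end{proof}

\begin{corollary}
Let $\nu$ be as in Theorem \ref{T:CSK}, and suppose that $\mathcal K(\nu)$ is not quadratic. Then $s_n\le Cq^n$ for some $C$ and some $q<1$. In particular, $P_n=T_n$ for only finitely many $n$, and the Gram determinant of the unit vectors $P_k/\|P_k\|$, $0\le k\le n$, is $O(e^{-\delta n^2})$ for some $\delta>0$.
\end{corollary}

\begin{proof}
Statement (iv) fails, and the determinant equals $\prod_{k\le n}s_k^2$.
\end{proof}

The theorem does not extend to all polynomials with a generating function of Cauchy-Stieltjes type, the class considered in \cite[Section 3.2]{Fakh}. Indeed, the Chebyshev polynomials generated by $1/(1-xz+z^2)$ form a Riesz basis of $L^2(\nu)$ for every $\nu$ lying between two positive multiples of the semicircle law on $[-2,2]$.

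\subsection{The rate of decay and the variance function}

Theorem \ref{T:CSK} gives no value for $q$. For the lower exponential rate of the angles there is an explicit estimate: slow decay forces $\V$ to be nearly quadratic.

\begin{theorem}\label{T:rate}
Let $\nu$ be as in Theorem \ref{T:CSK}, let $\V(m)=1+\sum_{k\ge1}a_km^k$, and put $\lambda=\liminf s_n^{1/n}$. If $\lambda>3/4$, then
\[
|a_k|\le4(1-\lambda)\Bigl(\frac{1+a_2}{4\lambda-3}\Bigr)^{k/2}\qquad(k\ge3).
\]
\end{theorem}

\begin{proof}
Let $R$ be as in Lemma \ref{L:Z}, and take a finite $r\in(0,R]$. For $0<|w|<1$ put $y=w+1/w$ and $\Xi(y)=rZ(rw)$. By Lemma \ref{L:Z}, $\Xi$ is analytic on $\C\setminus[-2,2]$, is real on the rest of the real axis, and maps the upper half-plane into itself. At infinity, $\Xi(y)=y+ra_1+O(1/y)$. Its Nevanlinna representation is therefore
\[
\Xi(y)=y+ra_1-\int_{[-2,2]}\frac{\sigma(dt)}{y-t}
\]
with a finite positive measure $\sigma$. We have $1/(y-t)=\sum_{j\ge0}U_j(t/2)w^{j+1}$, where the $U_j$ are the Chebyshev polynomials of the second kind. Comparing powers of $w$ gives
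\begin{equation}\label{coef}
r^2(1+a_2)=1-\sigma([-2,2]),\qquad r^ka_k=-\int U_{k-2}(t/2)\,\sigma(dt)\quad(k\ge3).
\end{equation}
By \eqref{a2}, the first identity bounds $r$. So $R$ is finite, and we take $r=R$.

The function $Z$ maps $(0,R)$ decreasingly onto a half-line $(\beta,\infty)$, and $(-R,0)$ decreasingly onto a half-line $(-\infty,\alpha)$. Injectivity gives $\alpha\le\beta$. The inverse of $Z$ continues $K$ across both half-lines, so Lemma \ref{L:cheb} applies. Using a subsequence on which $\|P_n\|^{1/n}\to1/R$, we obtain
\[
4\lambda\le R(\beta-\alpha)=\Xi(2+0)-\Xi(-2-0)=4-\int\frac{4}{4-t^2}\,\sigma(dt).
\]
Since $|U_j(t/2)|\le(1-t^2/4)^{-1/2}\le4/(4-t^2)$ for every $j\ge0$, \eqref{coef} gives $R^k|a_k|\le4(1-\lambda)$ and $R^2(1+a_2)\ge4\lambda-3$. Eliminating $R$ proves the theorem.
\end{proof}

The first power of $1-\lambda$ cannot be improved, as the next example shows. Curves like the one used in it appear in the work of Shapiro and \v Stampach \cite{SS} on Toeplitz matrices with real spectrum.

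\begin{example}
For $0<\varepsilon<1/\sqrt{27}$, the function $\V(m)=1+\varepsilon m^3$ is the variance function of a centered, compactly supported $\nu$, by \cite[Theorem 1.4]{BFM}. Here $Z(m)=1/m+m+\varepsilon m^2$, and
\[
\im Z(m)=\bigl(1+2\varepsilon\re m-|m|^{-2}\bigr)\im m .
\]
Along each radius of $D_{\sqrt3}$, the function $|m|^2(1+2\varepsilon\re m)$ increases from $0$ to a value greater than $1$. The part $\Delta$ of this disc where it is less than $1$ is thus a Jordan domain. The real points $m_1<0<m_2$ of $\partial\Delta$ are critical points of $Z$, and $D_{m_2}\subset\Delta$.

Now $Z$ is real on $\partial\Delta$ and has one simple pole in $\Delta$. By the argument principle, it maps $\Delta$ conformally onto the complement of $[\alpha,\beta]=[Z(m_1),Z(m_2)]$ in the sphere. Its inverse $K$ satisfies the hypothesis of Lemma \ref{L:cheb} and has non-real boundary values on $(\alpha,\beta)$. So $\nu$ has a positive density there. By the Erd\H os--Tur\'an criterion \cite[Chapter 4]{ST}, a density that is positive almost everywhere on $[\alpha,\beta]$ implies $\liminf\|T_n\|^{1/n}\ge(\beta-\alpha)/4$. Together with Lemma \ref{L:cheb}, this gives $\|T_n\|^{1/n}\to(\beta-\alpha)/4$.

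The functions $f(x,\cdot)$ are analytic on $\Delta$ and locally bounded there, uniformly for $x$ in the support. At an exterior atom the apparent pole is removable, because $K(x)=x$. Hence $R\ge m_2$. Since $Z'(m_2)=0$, Lemma \ref{L:Z} gives $R=m_2$. Using $m_1=-1-\varepsilon+O(\varepsilon^2)$ and $m_2=1-\varepsilon+O(\varepsilon^2)$, we find
\[
\lambda=\tfrac14m_2\bigl(Z(m_2)-Z(m_1)\bigr)=1-\varepsilon+O(\varepsilon^2),\qquad\text{while } a_2=0,\ a_3=\varepsilon.
\]
\end{example}

\subsection{Characterization of the quadratic NEFs by the basis property}

Feinsilver's theorem (\cite{Fein}, in the form recalled in \cite[Theorem 3.1]{Fakh}) says that the polynomials $H_n$ are $\mu$-orthogonal if and only if $F(\mu)$ is quadratic. We extend it as follows. Note that (iv) now involves a limit and not an upper limit.

\begin{theorem}\label{T:NEF}
Let $\mu$ be a probability measure with infinite support, mean $0$ and variance $1$, whose Laplace transform is finite near $0$. Let $s_n$ be given by \eqref{sn} for the polynomials $H_n$ of \eqref{h}. The following statements are equivalent:
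\begin{itemize}
\item[(i)] The variance function of $F(\mu)$ is quadratic.
\item[(ii)] $s_n=1$ for every $n$.
\item[(iii)] In some order, the polynomials $H_n$ form a Schauder basis of $L^2(\mu)$.
\item[(iv)] $\lim_{n\to\infty}s_n^{1/n}=1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) is Feinsilver's theorem. Polynomials are dense in $L^2(\mu)$ because $L_\mu$ is finite near $0$, which gives (ii)$\Rightarrow$(iii). Lemma \ref{L:basis} gives (iii)$\Rightarrow$(iv).

(iv)$\Rightarrow$(i). We use the notation of Section \ref{S:NEF}. Let $\psi:D_\rho\to\Omega$ be the conformal bijection with $\psi(0)=\chi(0)$ and $\psi'(0)=\chi'(0)$. These conditions determine $\rho\in(0,\infty]$. If $\Omega=\C$, then $\rho=\infty$ and $\psi$ is affine. Write
\[
E_{\psi(m)}(x)=\sum_{n\ge0}Y_n(x)\frac{m^n}{n!}.
\]
By the normalization of $\psi$, each $Y_n$ is a monic polynomial of degree $n$. The left side is an analytic map from $D_\rho$ to $L^2(\mu)$, and $\|T_n\|\le\|Y_n\|$. Hence
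\begin{equation}\label{Trho}
\limsup(\|T_n\|/n!)^{1/n}\le1/\rho .
\end{equation}
Since $\|H_n\|=\|T_n\|/s_n$, (iv) and \eqref{Trho} give $R\ge\rho$ in Lemma \ref{L:chi}. So $\psi^{-1}\circ\chi$ is an injective analytic map of $D_\rho$ into itself, which fixes $0$ and has derivative $1$ there. If $\rho<\infty$, it is the identity by the Schwarz lemma. If $\rho=\infty$, it is the identity because injective entire functions are affine. Thus $\chi=\psi$.

For the lattice type, $\psi$ is a M\"obius map, possibly affine, and $V=d\cdot\psi/\psi'$. Otherwise $V=1/\psi'$, where $\psi$ is a M\"obius map or a constant multiple of the logarithm of one. In each case $V$ is a polynomial of degree at most two.
\end{proof}

The proof assigns one Morris type with infinite support to each possible shape of $\Omega$.

\medskip
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
lattice type & $\Omega$ & quadratic family\\ \hline
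no & plane & Gaussian\\
no & half-plane & gamma\\
no & strip & hyperbolic\\
yes & plane & Poisson\\
yes & disc & negative binomial\\ \hline
\end{tabular}
\end{center}
\medskip

A different geometric description of the Morris class, by constant Hessian curvature, is studied in \cite{Molitor,TY}.

\subsection{Failure of the dichotomy for NEFs}

By Theorem \ref{T:NEF}, the angles of a non-quadratic NEF with infinite support are exponentially small along a subsequence. They need not be so along the whole sequence.

\begin{theorem}\label{T:example}
There are a measure $\mu$ satisfying the hypotheses of Theorem \ref{T:NEF}, an integer $J\ge2$ and a constant $\delta>0$ such that $F(\mu)$ is not quadratic and
\[
s_n\ge\delta n^{-7/2}\qquad\text{for } n=J,J^2,J^3,\dots
\]
\end{theorem}

We shall modify the tail of a geometric law. For $N\ge2$, let $\mathcal C$ be the set of sequences $c=(c_k)_{k\in\N}$ with $c_k=4^{-k}$ for $k\le N$ and $0\le c_k\le4^{-k}$ for $k>N$. It is a compact convex subset of $\ell^1$. For $c\in\mathcal C$ put
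\[
\Phi(w)=\sum_kc_kw^k,\qquad M(w)=\frac{w\Phi'(w)}{\Phi(w)}-\frac{\Phi'(1)}{\Phi(1)} .
\]
As $N\to\infty$, uniformly for $c\in\mathcal C$ and $|w|\le7/2$,
\[
\Phi(w)\to\frac4{4-w},\qquad M(w)\to M_\infty(w)=\frac43\cdot\frac{w-1}{4-w}.
\]
On $|w|=3/2$ we have $|M_\infty|\ge4/15$, on $|w|=2$ we have $|M_\infty|=2/3$, and on $|w|=3$ we have $16/21\le|M_\infty|\le8/3$. We fix $N$ so large that the following hold for every $c\in\mathcal C$. From now on, $C$ denotes constants independent of $c$, $n$ and $k$.
\begin{itemize}
\item[(A)] On $\overline{D_3}$ we have $|\Phi|\ge1/C$, $|M|\le3$ and $|w-1|/C\le|M(w)|\le C|w-1|$. The functions $\Phi$, $M$ and their first two derivatives are bounded there by $C$.
\item[(B)] $|M|\ge1/4$ on $|w|=3/2$, $|M|\le0.7$ on $|w|=2$, and $|M|\ge3/4$ on $|w|=3$.
\item[(C)] $\theta\mapsto|M(3e^{i\theta})|$ is decreasing on $[0,\pi]$.
\end{itemize}
For (A), note that $M(1)=0$, so that $M(w)/(w-1)$ also converges uniformly. For (C), the derivative of $|M_\infty(3e^{i\theta})|^2$ is $-160\sin\theta/(25-24\cos\theta)^2$. The derivative of $|M(3e^{i\theta})|^2$ differs from it by a function that vanishes at $0$ and $\pi$ and has uniformly small derivative. This difference is therefore bounded by $o(1)\sin\theta$.

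Define the real numbers
\[
A_n(k)=\frac1{2\pi i}\oint_{|w|=3}\frac{w^kM'(w)}{\Phi(w)M(w)^{n+1}}\,dw,\qquad
B_n(k)=\frac1{2\pi i}\oint_{|w|=3}\frac{\Phi(w)M(w)^n}{w^{k+1}}\,dw .
\]
Consider the law with weights $c_k/\Phi(1)$. Its tilted version with density $\Phi(1)w^k/\Phi(w)$ has its mean shifted by $M(w)$. Moreover $A_n(k)$ is the coefficient of $m^n$ in $w^k/\Phi(w)$, where $m=M(w)$. So, after the law is standardized, $A_n$ becomes a nonzero multiple of $H_n$. Since $\sum_kB_n(k)w^k=\Phi M^n$, we have
\begin{equation}\label{dual}
\sum_kB_n(k)A_j(k)=\frac1{2\pi i}\oint_{|w|=3} M^{n-j-1}M'\,dw=\delta_{jn}.
\end{equation}
Estimating the integral for $A_n$ on $|w|=3$ and on $|w|=3/2$ gives
\begin{equation}\label{Ab}
|A_n(k)|\le C(4/3)^n3^k,\qquad |A_n(k)|\le C4^n(3/2)^k .
\end{equation}
Cauchy's estimates for $(w\Phi M^n)'$ on $|w|=2$ and for $(w^2\Phi M^n)''$ on $|w|=3$ give, for $n\ge1$,
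\begin{equation}\label{Bb}
(k+1)|B_n(k)|\le Cn(0.7)^n2^{-k},\qquad (k+1)^2|B_n(k)|\le Cn^23^{n-k}.
\end{equation}
The main point is that the exponential factors cancel in the product $A_n(k)B_n(k)$.

\begin{lemma}\label{L:prod}
For $c\in\mathcal C$, $n\ge1$ and $k\ge0$, we have $|A_n(k)B_n(k)|\le C(n+k)^2$.
\end{lemma}

\begin{proof}
For $k=0$, use the first bounds in \eqref{Ab} and \eqref{Bb}. Let $k\ge1$, and put
\[
S(w)=k\log|w|-n\log|M(w)|\qquad(|w|\le3),
\]
so that $S(0)=-\infty$ and $S(1)=+\infty$. For real $t$, let $O_t$ be the component of $\{S>t\}$ containing $1$, and let $W_t$ be the component of $\{S<t\}$ containing $0$.

These two sets cannot both meet the circle $|w|=3$. Suppose that they do. Since $S(\bar w)=S(w)$, the closed upper half-disc then contains a path in $\{S>t\}$ from $1$ to a point $3e^{i\theta_1}$, and a path in $\{S<t\}$ from $0$ to a point $3e^{i\theta_0}$, with $\theta_0,\theta_1\in[0,\pi]$. By (C), $\theta_0<\theta_1$. So $0,1,3e^{i\theta_0},3e^{i\theta_1}$ lie in this cyclic order on the boundary of the half-disc. The two paths must therefore intersect, which is impossible.

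Let $\tau$ be the infimum of those $t$ for which $O_t$ misses the circle. We have $S\ge-n\log3$ on $[1,3]$, and $S\le k\log3+n\log(4/3)$ on the circle. Hence $|\tau|\le C(n+k)$. Both $O_{\tau+1}$ and $W_{\tau-1}$ miss the circle.

Fix a smooth function $\eta$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty]$. Let $\xi_1=\eta(S-\tau)$ on $O_{\tau+1}$ and $\xi_0=\eta(\tau-S)$ on $W_{\tau-1}$, and extend both by zero. They are smooth and compactly supported in $D_3$, and $\xi_p=1$ near $p$ for $p=0,1$. Their gradients vanish outside $\Sigma=\{|S-\tau|\le3\}$ and are bounded by $C(k/|w|+n/|w-1|)$.

If $g$ is meromorphic in $D_3$ with $p$ as its only pole, Stokes' formula gives $\operatorname{Res}_pg=-\pi^{-1}\iint g\,\bar\partial\xi_p$, where the integral is with respect to area. Applying this to the two integrands, we get
\[
|A_n(k)|\le Ce^{\tau}\iint_\Sigma\frac1{|w-1|}\Bigl(\frac k{|w|}+\frac n{|w-1|}\Bigr),\qquad
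|B_n(k)|\le Ce^{-\tau}\iint_\Sigma\frac1{|w|}\Bigl(\frac k{|w|}+\frac n{|w-1|}\Bigr).
\]
On $\Sigma$ we have $|S|\le C(n+k)$. Using (A) in the discs of radius $1/2$ about $0$ and $1$, we deduce that
\[
|w|\ge e^{-C(n+k)/k},\qquad |w-1|\ge e^{-C(n+k)/n}\qquad(w\in\Sigma).
\]
So the integrals of $k|w|^{-2}$ and $n|w-1|^{-2}$ over $\Sigma$ are at most $C(n+k)$. The function $1/(|w||w-1|)$ is integrable on $D_3$. Thus $|A_n(k)|\le Ce^\tau(n+k)$ and $|B_n(k)|\le Ce^{-\tau}(n+k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:example}]
For $c\in\mathcal C$ put $b_n(k)=2^n(k+1)^2B_n(k)^2$. By \eqref{Bb},
\begin{equation}\label{bb}
b_n(k)\le Cn^2(0.98)^n4^{-k},\qquad b_n(k)\le Cn^418^n9^{-k}(k+1)^{-2}.
\end{equation}
Let $\Lambda=\{J,J^2,\dots\}$, where $J\ge200$ is so large that $\sum_{j\in\Lambda}b_j(k)\le\frac12\,4^{-k}$ for all $k$ and all $c\in\mathcal C$. Consider the map of $\mathcal C$ into itself that replaces $c_k$, for each $k>N$, by $\sum_{j\in\Lambda}b_j(k)$. Convergence in $\mathcal C$ implies locally uniform convergence of $\Phi$ in $D_4$, so each $b_j(k)$ depends continuously on $c$. By \eqref{bb} the map is continuous. Schauder's theorem gives a fixed point $c$, which we use from now on.

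Let $n\in\Lambda$. Then $c_k\ge b_n(k)$ for every $k$. If $Q$ differs from $A_n$ by a polynomial of degree less than $n$, then \eqref{dual} and the Cauchy--Schwarz inequality give
\begin{equation}\label{lower}
1=\Bigl|\sum_kB_n(k)Q(k)\Bigr|^2\le\frac{\pi^2}6\,2^{-n}\sum_kb_n(k)|Q(k)|^2\le\frac{\pi^2}6\,2^{-n}\sum_kc_k|Q(k)|^2 .
\end{equation}
In particular, no polynomial of degree $n$ vanishes on the support of $c$. As $\Lambda$ is unbounded, this support is infinite.

Next we bound
\[
\sum_kc_kA_n(k)^2\le\sum_{k\le N}4^{-k}A_n(k)^2+\sum_{j\in\Lambda}I_j,\qquad I_j=\sum_kb_j(k)A_n(k)^2 .
\]
By \eqref{Ab}, the first sum on the right is at most $C(16/9)^n$. For the terms $I_j$ there are three cases.

If $j<n$, then $j\le n/J$. The first bound in \eqref{Ab} and the second in \eqref{bb} give $I_j\le Cj^418^j(16/9)^n$. These terms add up to at most $Cn^518^{n/J}(16/9)^n\le C2^n$, because $18^{1/J}<9/8$.

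If $j>n$, then $n\le j/J$. The second bound in \eqref{Ab} and the first in \eqref{bb} give $I_j\le Cj^2(0.98\cdot16^{1/J})^j$. These terms add up to at most $C$, because $0.98\cdot16^{1/J}<1$.

Finally, $I_n=2^n\sum_k(k+1)^2A_n(k)^2B_n(k)^2$. By Lemma \ref{L:prod}, the terms with $k\le4n$ contribute at most $C2^nn^7$. The second bounds in \eqref{Ab} and \eqref{Bb} give $(k+1)|A_n(k)B_n(k)|\le Cn^212^n2^{-k}$. So the terms with $k>4n$ contribute at most $C2^nn^4(3/4)^{2n}$.

Altogether $\sum_kc_kA_n(k)^2\le C2^nn^7$. Let $\mu$ be the standardization of the law with weights $c_k/\Phi(1)$. Its Laplace transform is finite near $0$, since $c_k\le4^{-k}$. By \eqref{lower},
\[
s_n^2=\frac{\min_Q\sum_kc_k|Q(k)|^2}{\sum_kc_kA_n(k)^2}\ge\frac1{Cn^7}\qquad(n\in\Lambda).
\]

It remains to see that $F(\mu)$ is not quadratic. By Morris's classification \cite{Morris}, a law in a quadratic NEF whose support is an infinite subset of $\N$ containing $0$ and $1$ is Poisson or negative binomial. The values $c_0=1$, $c_1=1/4$, $c_2=1/16$ would then force $c_k=4^{-k}$ for all $k$. But $c_{N+1}\le\frac12\,4^{-N-1}$.
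\end{proof}

\end{document}
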